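# Which Price Tags Make Clever Shopping Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Clever Shopper problem of Bulteau et al. (2018), a customer buys a list of books from $m$ shops, each of which grants a discount once a threshold is reached. We ask how its complexity depends on the way prices are written. Suppose that each book has a single price, taken from a fixed set $\Pi$ whose expansions in some base form a regular language. We prove a trichotomy. The problem is FPT for $m$ if the prices in $\Pi$ have boundedly many significant digits. Failing that, it is in XP and W[1]-hard if $\Pi$ has boundedly many prices of each length, as with $9, 99, 999,\ldots$ In all other cases it is NP-complete for two shops. We also treat sets that need not be regular but are closed under adding and removing trailing zeros. Here an unbounded number of significant digits rules out a polynomial-time algorithm for three shops, unless $\mathrm{NP}\subseteq\text{io-P/poly}$. Finally, we classify the regular sets when prices may depend on the shop.

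## 1 Introduction

Bulteau, Hermelin, Labarre and Vialette [4] introduced Clever Shopper as a variant of Internet Shopping [1] in which every shop rewards a large enough purchase with a discount (see also the journal version with Knop [5]). When the number $m$ of shops is small, the difficulty lies in the prices. They showed that the problem is NP-complete for two shops with binary prices, in XP and W[1]-hard for $m$ with unary prices, and FPT for $m$ with equal prices. They also asked about the parameter *maximum price plus number of shops*.

Actual price tags suggest a different restriction. They span several orders of magnitude but follow a few patterns, such as 20, 500, 3000 or 19.99, 499.99, 2999.99. Some restrictions on numbers have been studied for related problems. Bin Packing is easy when the item sizes form a divisibility chain [7], and Subset Sum has been examined on several special families of sequences [13]. Mnich and Wiese [11] showed that makespan scheduling on unrelated machines is FPT for the number of machines plus the number of distinct processing times. However, round prices need not divide one another, and they take unboundedly many values. We are not aware of an earlier classification by digit pattern, even for Subset Sum.

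In this work, we give such a classification. Fix a base $\beta\ge2$. The *significand* of a positive integer is what remains after deleting its trailing zeros. A set $\Pi$ of positive integers is

- *regular* if the expansions of its elements form a regular language;
- *round* if its elements have only finitely many significands;
- *slender* if it has a bounded number of elements of each length;
- *scale-free* if $w\in\Pi\Leftrightarrow\beta w\in\Pi$.

Round sets are slender. The table gives our results for every regular set $\Pi$ of allowed prices, with parameter $m$. Prices are *fixed* if each book costs the same in all shops that sell it.

| $\Pi$ | Fixed prices | Shop-dependent prices, maximum discount | Shop-dependent prices, minimum cost |
|---|---|---|---|
| finite | FPT | FPT | FPT |
| round, infinite | FPT | XP, W[1]-hard | NP-hard for $m=2$ |
| slender, not round | XP, W[1]-hard | XP, W[1]-hard | NP-hard for $m=2$ |
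| not slender | NP-hard for $m=2$ | NP-hard for $m=2$ | NP-hard for $m=2$ |

For example, fixed prices $10,100,1000,\ldots$ give an FPT problem, and taking one cent off each of them makes it W[1]-hard.

We then drop regularity. Among all scale-free sets, the round ones are the only ones for which three shops with fixed prices can be handled in polynomial time. This assumes $\mathrm{NP}\not\subseteq\text{io-P/poly}$, i.e., that SAT does not have polynomial-size circuits for infinitely many input lengths. The reduction has no digit pattern to rely on. It works with any two significands, provided that one is sufficiently long.

We now fix notation. There is a set $B$ of $n$ books and a set $S$ of $m$ shops. Shop $s$ sells some of the books at prices $w(b,s)$, and has a positive rational threshold $t_s$ and discount $d_s$. A *solution* assigns each book to one shop that sells it. The *amount* $\sigma_s$ is the sum of the prices paid at $s$.

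> **Clever Shopper**
> **Input:** books, shops, prices, thresholds and discounts as above; a budget $K$.
> **Question:** is there a solution with $\sum_s\sigma_s-\sum_{s:\,\sigma_s\ge t_s}d_s\le K$?

The second sum is the *total discount*. The set $\Pi$ is not part of the input and restricts only the prices. Several books may have the same price. Numbers are encoded in binary, and our reductions use prices with polynomially many digits.

## 2 Hardness Results

All prices in this section are fixed. Call an instance *tight* if its thresholds add up to the total price of the books, all discounts are $1$, and $K$ is the total price minus $m$. It is a yes-instance exactly when some solution has $\sigma_s=t_s$ for every $s$.

If one of our reductions produces a non-positive threshold, we give that shop a book sold nowhere else, at a large enough allowed price, and add this price to its threshold. This does not change the answer.

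We use two elementary tools. The first separates scales.

**Observation 1.** *Let $g_1\mid g_2\mid\cdots\mid g_k$ be positive integers. Let $z_j$ be a multiple of $g_j$, with $|z_j|<g_{j+1}$ for $j<k$. If $\sum_jz_j=0$, then every $z_j$ is $0$.*

Indeed, the first non-zero $z_j$ would have $j<k$ and be a multiple of $g_{j+1}$.

The second tool makes items move together. A *chain of height $h$ at $g$*, in base $\gamma$, consists of $\gamma-1$ items of each size $g,g\gamma,\ldots,g\gamma^{h-1}$ and one *extra* item of size $g$. It has $(\gamma-1)h+1$ items, of total size $g\gamma^h$. A *token* for it is a single item of size $g\gamma^h$. From a chain and a token, the only ways to obtain $g\gamma^h$ are to take the token alone or the whole chain alone.

The next lemma is a numerical form of the known description of slender regular languages [12, 15].

**Lemma 1.** *Let $\Pi$ be regular. There is a power $\gamma\ge2$ of $\beta$ such that:*

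1. *if $\Pi$ is slender, it is a finite union of sets $\{c_1\gamma^i+c_0:i\ge0\}$ with rational coefficients and $c_1\ge0$;*
2. *otherwise, it contains a set $\{c_2\gamma^{i+j}+c_1\gamma^j+c_0:i,j\ge0\}$ with rational coefficients, $c_2>0$ and $c_1\ne0$.*

*Proof.* Appending $i$ copies of a word of length $\ell$ and value $y$ to a number $x$ gives
$$\Big(x+\frac{y}{\gamma-1}\Big)\gamma^i-\frac{y}{\gamma-1},\qquad\gamma=\beta^\ell.\tag{1}$$
Take a deterministic automaton for $\Pi$ and delete the states that lie on no accepting run.

Suppose that some accepting run meets two distinct simple cycles, viewed as sets of transitions. Repeat their labels to obtain words $z_1,z_3$ of a common length $\ell$. Then all words $z_0z_1^iz_2z_3^jz_4$ are accepted, for suitable $z_0,z_2,z_4$. By (1), their values have the form in item 2. We have $c_2>0$ because these values are unbounded for $j=0$. The runs for $(i,j)=(1,0)$ and $(0,1)$ use different multisets of transitions. By determinism the two words differ, so $c_1\neq0$. The pairs with $i+j=k$ therefore give $k+1$ distinct numbers of the same length, and $\Pi$ is not slender.

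Otherwise, every accepting run meets at most one cycle. The language is then a finite union of single words and sets $z_0z_1^*z_2$. Splitting the exponents into residue classes makes all the words $z_1$ equally long. By (1), $\Pi$ has the form in item 1, and it is slender. ∎

We start with sets that are not slender. The following problem will serve again in Section 4.

**Lemma 2.** *Fix an integer $\gamma\ge2$. Given non-negative integers $e_b,f_b$ in unary for $b\in[n]$, and integers $T,U$, it is NP-hard to decide whether some $X\subseteq[n]$ satisfies*
$$\sum_{b\in X}\gamma^{e_b}=T\qquad\text{and}\qquad\sum_{b\in X}\gamma^{f_b}=U.\tag{2}$$
*This holds even if we are given $k\le n$ such that every such $X$ has exactly $k$ elements.*

*Proof (reduction from Exact Cover By 3-Sets).* Given 3-element sets $F_1,\ldots,F_r\subseteq[3q]$ with $r\ge q$, it is NP-complete to decide whether some of them partition $[3q]$ [9].

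Call $\gamma^{e_b}$ and $\gamma^{f_b}$ the first and second sizes of $b$. For each $F_j$, create items whose first sizes form a chain of height $3$ at $\gamma^{4j}$ and a token. Thus $n=r(3\gamma-1)$. The token and the extra item have second size $1$. The other items form three groups of $\gamma-1$, one for each $x\in F_j$, and the items in the group of $x$ have second size $\gamma^{nx}$. Set
$$T=\sum_{j\in[r]}\gamma^{4j+3},\qquad U=r+(\gamma-1)\sum_{x\in[3q]}\gamma^{nx}.$$

By Observation 1, the first equation holds exactly when, for each $j$, the set $X$ takes either the token or the chain. In that case $X$ has $r$ items of second size $1$. Since $n<\gamma^n$, the second equation then says that each $x$ lies in exactly one set whose chain is taken. Solutions therefore correspond to exact covers, and they have $k=r+3q(\gamma-1)$ items. ∎

**Proposition 1.** *If $\Pi$ is regular and not slender, then Clever Shopper with fixed prices in $\Pi$ is NP-complete for two shops.*

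*Proof (reduction from Lemma 2).* Take $\gamma,c_0,c_1,c_2$ from Lemma 1. Choose $J\ge0$ with $|c_1|\gamma^J>n|c_0|$. Then choose $H\ge J+\max_bf_b$ with
$$c_2\gamma^H>|c_1|\gamma^J\Big(U+\sum_b\gamma^{f_b}\Big)+n|c_0|.$$
Both can be taken polynomially bounded. The two shops sell book $b$ at price $c_2\gamma^{H+e_b}+c_1\gamma^{J+f_b}+c_0\in\Pi$. The first has threshold $c_2\gamma^HT+c_1\gamma^JU+c_0k$, and the second threshold makes the instance tight.

If $X$ is bought at the first shop, its amount minus its threshold is
$$c_2\gamma^H\Big(\sum_{b\in X}\gamma^{e_b}-T\Big)+c_1\gamma^J\Big(\sum_{b\in X}\gamma^{f_b}-U\Big)+c_0(|X|-k).$$
Each of the first two terms, if non-zero, exceeds in absolute value the sum of the terms after it. Since (2) implies $|X|=k$, the expression vanishes exactly when (2) holds. ∎

For a slender set that is not round, hardness comes from the constant $c_0$, which lets a threshold count books.

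**Proposition 2.** *If $\Pi$ is regular and slender but not round, then Clever Shopper with fixed prices in $\Pi$ is W[1]-hard for $m$, even when all shops are identical.*

*Proof (reduction from Bin Packing).* We are given positive integers $\omega_1,\ldots,\omega_k$ in unary, with sum $mW$. Deciding whether they split into $m$ parts of sum $W$ is W[1]-hard for $m$ [10].

In Lemma 1, a set with $c_1=0$ or $c_0=0$ has only one significand. Hence $\Pi$ contains a set $\{c_1\gamma^i+c_0:i\ge0\}$ with $c_1>0$ and $c_0\neq0$. A book of *size* $\gamma^i$ will have price $c_1\gamma^i+c_0$.

For each $j\in[k]$, create a block of books consisting of a chain of height $\omega_j$ at $\gamma^{e_j}$ and $m-1$ tokens. There are $n=m(k+(\gamma-1)W)$ books in all. Choose $e_1\ge0$ with $c_1\gamma^{e_1}>n|c_0|$, and put $e_{j+1}=e_j+\omega_j+m$. Each of the $m$ shops sells every book and has threshold
$$c_1\sum_j\gamma^{e_j+\omega_j}+c_0\,n/m.$$
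These thresholds add up to the total price, so we obtain a tight instance.

All sizes are multiples of $\gamma^{e_1}$. By the choice of $e_1$, a shop meets its threshold with equality exactly when its books have total size $\sum_j\gamma^{e_j+\omega_j}$ and there are $n/m$ of them.

By Observation 1, the size condition means that the shop receives size $\gamma^{e_j+\omega_j}$ from each block $j$. This holds for all shops exactly when, in each block, the tokens go to distinct shops and the whole chain goes to the remaining one. A shop that receives the chains indexed by $I$ then has $k+(\gamma-1)\sum_{j\in I}\omega_j$ books. This equals $n/m$ exactly when $\sum_{j\in I}\omega_j=W$. ∎

The previous reductions use the shape of the prices. The next one applies to any sufficiently long significand. Recall that Subset Sum asks whether some of the positive integers $\omega_1,\ldots,\omega_k$ add up to a given $T\ge0$, and is NP-complete [9].

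**Proposition 3.** *Let $N,u,v$ be positive integers with $u<\beta^N$, $v\ge\beta^{16\beta N^2}$ and $\beta\nmid v$. Consider a Subset Sum instance with $k\le N$, $\sum_j\omega_j<\beta^N$ and $T<\beta^N$. In time polynomial in $\log v$, one can build an equivalent Clever Shopper instance with three shops and fixed prices in $\{u\beta^e,v\beta^e:e\ge0\}$.*

The proof is in Appendix A. It examines the fractions $v/\beta^p$ at $k$ well-separated positions $p$. If none is very close to a fraction with a small denominator, their multiples approximate any desired value modulo $1$, and this lets us write down the numbers $\omega_j$. Otherwise, a small multiple of $v$ splits into two non-zero parts of very different magnitudes. This lets us carry a running sum from one scale to the next.

## 3 Positive Results

We give two dynamic programming algorithms, both of which allow shop-dependent prices. They buy the books one at a time. Suppose that $\sigma$ has been spent at shop $s$, and that $\rho$ is the current upper bound on further spending there. The *status* of $s$ is *reached* if $\sigma\ge t_s$, and *lost* if $\sigma+\rho<t_s$. Otherwise the status is the number $\sigma$ itself, which we call an *open amount*.

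In both algorithms $\sigma+\rho$ never increases, so a reached or lost shop keeps its status. At the end $\rho=0$, and the statuses determine the total discount. We write $|\mathcal I|$ for the input length.

**Proposition 4.** *Let $\kappa\ge2$. Suppose that each book $b$ has an exponent $e_b\ge0$ such that all its prices lie in $\beta^{e_b}\cdot\{0,1,\ldots,\kappa\}$. Then the minimum cost and the maximum total discount can be computed in time $\kappa^{O(m^2)}|\mathcal I|^{O(1)}$. With fixed prices, the time is $(2^m\kappa)^{O(m)}|\mathcal I|^{O(1)}$.*

*Proof.* We may take $\beta^{e_b}$ to be the largest power of $\beta$ dividing all prices of $b$, or $1$ if they are all zero. The *type* of $b$ records which shops sell it and the numbers $w(b,s)/\beta^{e_b}$. The number $\Theta$ of types is at most $(\kappa+2)^m$, and at most $(\kappa+1)2^m$ with fixed prices.

We first adapt the usual merging rule for Subset Sum with repeated items. While more than $m(\beta-1)$ books share a type and an exponent $e$, replace $\beta$ of them by one book of the same type and exponent $e+1$. Any solution buys at least $\beta$ of these interchangeable books at one shop, so the achievable vectors $(\sigma_s)_{s\in S}$ do not change. The rule applies fewer than $n$ times.

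Now process the books by non-increasing exponent. For each shop, let $\rho$ be the total price of the unprocessed books that it sells. After a book of exponent $e$, all amounts are multiples of $\beta^e$, and
$$\rho\le\Theta\, m(\beta-1)\,\kappa\sum_{i=0}^e\beta^i<\Theta m\kappa\beta\cdot\beta^e.$$
Each shop thus has at most $\Theta m\kappa\beta$ open amounts, and each step has at most $(\Theta m\kappa\beta+2)^m$ vectors of statuses. For each reachable vector we keep the smallest value of $\sum_s\sigma_s$, trying every shop for the next book. The last table gives both optima. ∎

For a round set with largest significand $\mu$, fixed prices allow $\kappa=\max(\mu,2)$. More generally, if the prices of each book differ by a factor of at most an integer $R\ge2$, we can take $\kappa=\mu R$. The case where all $e_b$ are zero is the parameter *maximum price plus number of shops*. That case can also be handled by integer programming as in [11], and we do not claim it as new.

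Without a bound on $R$, the shops may rank the books in unrelated orders, so no single processing order suits them all. We instead let the shops take turns. The exchange argument below is due to Brams and King [3] and to Bouveret and Lemaître [2], who showed that Pareto-optimal allocations arise from picking sequences.

**Proposition 5.** *If $\Pi$ is regular and slender, the maximum total discount with prices in $\Pi$ can be computed in time $n^{O(m)}|\mathcal I|^{O(1)}$, even when prices depend on the shop.*

*Proof.* Each shop lists its books by non-increasing price, breaking ties arbitrarily. A *turn* of $s$ buys from $s$ the first book on its list that has not yet been bought.

We claim that some optimal solution results from a sequence of turns. Choose an optimal solution that minimises the sum, over all books, of the position of the book on the list of its assigned shop. Play turns that agree with this solution for as long as possible, and suppose that books remain.

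Let each shop with a remaining assigned book point to the shop to which its first unbought book is assigned. No shop points to itself, so there is a cycle of length at least two. Reassign to each shop on the cycle its first unbought book. Each of these shops exchanges one book for an earlier one on its list. No amount decreases, and the sum of positions drops. This contradiction proves the claim.

During a sequence of turns, let $k_s$ be the length of the longest prefix of the list of $s$ that consists of bought books. Everything bought at $s$ lies in this prefix. The set of bought books is thus the union of the prefixes, and is determined by $(k_s)_{s\in S}$. Let $\rho$ be the sum of the prices after position $k_s$ on the list. A *state* consists of the numbers $k_s$ and the statuses. A state and a turn determine the next state.

It remains to count open amounts. By Lemma 1, there are positive integer constants $D,\mu$ such that every $w\in\Pi$ satisfies $Dw=a\gamma^e+a'$ for some integers $1\le a\le\mu$, $|a'|\le\mu$ and $e\ge0$. Fix $s$ and $k_s\ge1$, and let $g$ be the smallest power $\gamma^e$ used by the first $k_s$ prices.

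One of these prices is at most $2\mu g/D$. So are all later prices, and hence $D\rho\le2n\mu g$. Moreover, $D\sigma$ is congruent modulo $g$ to an integer in $[-n\mu,n\mu]$. Since an open amount satisfies $t_s-\rho\le\sigma<t_s$, there are at most $2n\mu(2n\mu+1)$ of them. For $k_s=0$ the only amount is $0$.

There are therefore $n^{O(m)}$ states. We search them all and return the best reachable state in which every book is bought. ∎

With fixed prices, minimising the cost is the same as maximising the total discount. Propositions 1, 2, 4 and 5 thus give our first classification.

**Theorem 1.** *Let $\Pi$ be regular. Clever Shopper with fixed prices in $\Pi$ is*

1. *FPT for $m$ if $\Pi$ is round;*
2. *in XP and W[1]-hard for $m$ if $\Pi$ is slender but not round;*
3. *NP-complete for $m=2$ if $\Pi$ is not slender.*

A tight instance in which two shops sell every book is a Subset Sum instance. Hence Subset Sum with items from a regular set, repetitions allowed, is polynomial if the set is slender and NP-complete otherwise.

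**Theorem 2.** *Let $\Pi$ be scale-free, and consider Clever Shopper with fixed prices in $\Pi$.*

1. *If $\Pi$ is round, the problem is FPT for $m$.*
2. *Otherwise, it has no polynomial-time algorithm for $m=3$ unless $\mathrm{NP}\subseteq\text{io-P/poly}$. It is NP-hard for $m=3$ if a significand of $\Pi$ with at least $\ell$ digits can be computed in time polynomial in $\ell$.*

*Proof.* Item 1 follows from Proposition 4. For item 2, fix a significand $u$ of $\Pi$. For every significand $v$ of $\Pi$, all numbers $u\beta^e$ and $v\beta^e$ belong to $\Pi$. A Subset Sum instance of at most $N$ bits satisfies the bounds in Proposition 3. If a suitable $v$ can be computed in time polynomial in $N$, we obtain NP-hardness.

In general, $\Pi$ has arbitrarily large significands $v$. For each large one, let $N$ be the largest integer with $\beta^{16\beta N^2}\le v$, so that $\log v=O(N^2)$. A polynomial-time algorithm for three shops, with $v$ as advice, gives polynomial-size circuits for all Subset Sum instances of at most $N$ bits. This happens for infinitely many $N$. As Subset Sum is NP-complete, $\mathrm{NP}\subseteq\text{io-P/poly}$ follows. ∎

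For example, three shops with fixed prices of the form $2^i5^j$ already give an NP-complete problem.

## 4 Shop-Dependent Prices

We complete the last two columns of the table. Proposition 4 covers finite sets, Proposition 5 gives the XP entries, and Proposition 1 covers sets that are not slender. For the remaining entries, note that by Lemma 1 every infinite regular set contains a set $\{c_1\gamma^i+c_0:i\ge0\}$ with $c_1>0$. We use these coefficients in both proofs below.

First, Proposition 5 does not extend from the discount to the cost, unless P = NP.

**Proposition 6.** *If $\Pi$ is regular and infinite, then Clever Shopper with shop-dependent prices in $\Pi$ is NP-complete for two shops.*

*Proof (reduction from Lemma 2).* Choose $J\ge0$ with $c_1\gamma^J>n|c_0|$. Book $b$ costs $c_1\gamma^{J+e_b}+c_0$ at the first shop and $c_1\gamma^{J+f_b}+c_0$ at the second. Let $W$ be the sum of the second shop's prices, and set
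$$t_1=c_1\gamma^JT+c_0k,\qquad t_2=W-c_1\gamma^JU-c_0k.$$
By the choice of $J$, both amounts equal their thresholds exactly when the set bought at the first shop satisfies (2).

Give each shop a book sold nowhere else, as in Section 2, so that amounts and thresholds are always positive. Set $d_s=t_s$ and $K=0$. The net payment at $s$ is then non-negative, and it is zero exactly when $\sigma_s=t_s$. ∎

Second, Proposition 5 cannot be improved to an FPT algorithm for any infinite $\Pi$, unless FPT = W[1].

**Proposition 7.** *If $\Pi$ is regular and infinite, then deciding whether all discounts can be obtained, with shop-dependent prices in $\Pi$, is W[1]-hard for $m$.*

*Proof (reduction from Perfect Code).* It suffices to use powers of $\gamma$ as prices, with integer thresholds. Indeed, take $\lambda=c_1\gamma^J>2n|c_0|$ with $J\ge0$. Replace each price $w$ by $\lambda w+c_0\in\Pi$ and each threshold $t$ by $\lambda t-n|c_0|$. The same sets of books then reach each threshold.

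Perfect Code asks for $k$ vertices of a graph whose closed neighbourhoods partition its vertex set $V=\{1,\ldots,|V|\}$. It is W[1]-hard for $k$ [6, 8]. As in [8], represent vertex $x$ by the number $\sum_{y\in N[x]}(k+1)^y$, and let $T=\sum_{y\in V}(k+1)^y$. Let $z_1<\cdots<z_\ell$ be the distinct numbers representing vertices, and put $z_0=0$. Adding $k$ of them creates no carry in base $k+1$. Hence a perfect code of size $k$ exists exactly when $k$ of $z_1,\ldots,z_\ell$, repetitions allowed, sum to $T$.

Put $Y_j=\gamma^{E-j}$, where $E$ is the least integer with $\gamma^{E-\ell}>z_\ell$. Create two *checking* shops and $k$ *selecting* shops. Each selecting shop has its own copy of the following books, for $j\in[\ell]$:

- a book $b_j$, which the second checking shop sells at price $Y_j$;
- a group $G_j$ with two parts. The first checking shop sells one part, at prices totalling $z_j-z_{j-1}$. The second sells the other, at prices totalling $(Y_{j-1}-Y_j)-(z_j-z_{j-1})>0$.

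The prices in each part are the powers of $\gamma$ in the base-$\gamma$ expansion of its total, so there are polynomially many books.

A selecting shop sells its own books at strictly decreasing powers of $\gamma$, in the order $G_1,b_1,G_2,b_2,\ldots$ Write $X_j=G_1\cup\cdots\cup G_j\cup\{b_j\}$, and let its threshold be the price of $X_\ell$. Each price exceeds the sum of all later ones, so every $X_j$ reaches the threshold. Conversely, if $X\ne X_\ell$ reaches it, then the first book on which the two sets differ lies in $X$. That book is some $b_j$, and $X\supseteq X_j$.

Buying $X_j$ at a selecting shop takes books worth $z_j$ away from the first checking shop. From the second it takes books worth $(Y_0-Y_j-z_j)+Y_j=Y_0-z_j$. Set the threshold of the first checking shop to the value of its stock minus $T$, and that of the second to the value of its stock minus $(kY_0-T)$.

All discounts can be obtained exactly when there are $j_1,\ldots,j_k\in[\ell]$ with
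$$\sum_iz_{j_i}\le T\qquad\text{and}\qquad\sum_i(Y_0-z_{j_i})\le kY_0-T,$$
that is, with $\sum_iz_{j_i}=T$. The number of shops is $k+2$. ∎

## 5 Conclusion

We classified Clever Shopper with few shops for every regular set of prices and, when prices are fixed, for every scale-free set. With fixed prices, and under the usual hardness assumptions stated above, the round sets are exactly the fixed-parameter tractable ones in both families.

Theorem 2 uses three shops, and we do not know whether two suffice. A positive answer would classify Subset Sum over all scale-free sets. It would also be interesting to treat geometric price scales with a non-integer ratio, such as $\lfloor(3/2)^i\rfloor$.

## A Proof of Proposition 3

Let $Q=\{u\beta^e,v\beta^e:e\ge0\}$. We first describe a class of equations that three shops can express.

**Lemma 3.** *Consider an equation with integer coefficients*
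$$\sum_j\delta_jg_jx_j+\sum_ig'_iy_i=R,$$
*in unknowns $x_j\in\{0,1\}$ and $y_i\in\mathbb Z$ with $|y_i|<\beta^{h_i}$. Suppose that $g_j,g'_i\in Q$ and $|\delta_j|<\beta^h$. Suppose also that, when the $g_j$ are sorted increasingly, the ratio of consecutive ones is always an integer of at least $\beta^{h+1}$. Then one can build a tight instance with three shops and fixed prices in $Q$ that is a yes-instance exactly when the equation is solvable. The time is polynomial in $h$, the $h_i$ and the length of the equation.*

*Proof.* Replacing $x_j$ by $1-x_j$ and adjusting $R$ where needed, we may assume that every $\delta_j$ is non-negative.

For each $i$, create $2(\beta-1)$ books of each price $g'_i\beta^e$, $0\le e<h_i$, sold by $s_1$ and $s_3$. Their subset sums are exactly the numbers $g'_i(y_i+\beta^{h_i}-1)$ with $|y_i|<\beta^{h_i}$.

For each $j$, create a chain of height $h$ at $g_j$ in base $\beta$, and a token, all sold by $s_2$. Using the digits of $\delta_j$, mark chain books of total price $\delta_jg_j$. The marked books are also sold by $s_1$. The unmarked books and the token are also sold by $s_3$. Set
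$$t_{s_1}=R+\sum_ig'_i(\beta^{h_i}-1),\qquad t_{s_2}=\sum_jg_j\beta^h,$$
and choose $t_{s_3}$ to make the instance tight.

By Observation 1, $\sigma_{s_2}=t_{s_2}$ exactly when, for each $j$, shop $s_2$ receives either the token ($x_j=1$) or the chain ($x_j=0$). The marked books then contribute $\delta_jg_jx_j$ to $s_1$. So $\sigma_{s_1}=t_{s_1}$ is the given equation, and equality at $s_3$ follows from tightness. ∎

*Proof of Proposition 3.* We will use $2k\le2N\le\beta^N$. For $j\in[k]$, put
$$L=8N+6,\qquad p_j=8\beta Nj,\qquad\theta_j=v/\beta^{p_j}.$$
By Dirichlet's approximation theorem, there are coprime integers $a_j,q_j$ with
$$1\le q_j<\beta^L,\qquad|q_j\theta_j-a_j|\le\beta^{-L}.\tag{3}$$
They can be found in polynomial time by continued fractions [14, Chapter 6].

In each of two cases, we give an equation covered by Lemma 3 such that $x\in\{0,1\}^k$ extends to a solution exactly when $\sum_j\omega_jx_j=T$. All exponents will be polynomial in $\log v$.

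**Case 1: $q_j\ge\beta^{2N+2}$ for every $j$.**

As $a_j$ is invertible modulo $q_j$, we can compute an integer $0\le\alpha_j<q_j$ such that $\alpha_ja_j$ is congruent modulo $q_j$ to an integer nearest to $q_j\omega_j\beta^{-N}$. By (3),
$$\alpha_j\theta_j=I_j+\omega_j\beta^{-N}+\varepsilon_j,\qquad I_j\in\mathbb Z,\qquad|\varepsilon_j|\le\frac1{2q_j}+\beta^{-L}\le2\beta^{-2N-2}.$$
In particular, $\sum_j|\varepsilon_j|\le\beta^{-N-2}$. Let $p=p_k$, and consider
$$\sum_j(u\alpha_j)(v\beta^{p-p_j})\,x_j+u\,y_0+u\beta^p\,y_1=u\beta^{p-N}T.\tag{4}$$
Here $|y_0|<\beta^{p-N-1}$, and $|y_1|$ is less than the smallest power of $\beta$ exceeding $\sum_j|I_j|$. Lemma 3 applies with $\delta_j=u\alpha_j$, $g_j=v\beta^{p-p_j}$ and $h=N+L$, since $h+1=9N+7\le8\beta N$.

Dividing (4) by $u\beta^p$ gives
$$\beta^{-N}\Big(\sum_j\omega_jx_j-T\Big)+\Big(\sum_j\varepsilon_jx_j+y_0\beta^{-p}\Big)+\Big(\sum_jI_jx_j+y_1\Big)=0.$$

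$(\Rightarrow)$ Suppose that (4) holds. The middle term has absolute value below $\beta^{-N}$, and the other two are integer multiples of $\beta^{-N}$. So the middle term vanishes. The first term is then an integer of absolute value below $1$, which gives $\sum_j\omega_jx_j=T$.

$(\Leftarrow)$ If $\sum_j\omega_jx_j=T$, take $y_0=-\beta^p\sum_j\varepsilon_jx_j$ and $y_1=-\sum_jI_jx_j$. Both are within range. Moreover $y_0$ is an integer, because $\beta^p\theta_j$ and $\beta^{p-N}$ are integers.

**Case 2: $q_i<\beta^{2N+2}$ for some $i$.**

Write $p,q,a$ for $p_i,q_i,a_i$, and put $r=qv-a\beta^p$. By (3), $|r|\le\beta^{p-L}$.

We have $r\ne0$. Indeed, since $\beta\nmid v$, some prime occurs in $\beta$ to a higher power than in $v$. If $\beta^p$ divided $qv$, the $p$-th power of that prime would divide $q$. This would give $q\ge2^{8\beta N}\ge\beta^{8N}$, a contradiction.

Since $p\le8\beta N^2$, we have $v\ge\beta^{2p}$, and so $a\ge\beta^p-1\ge|r|$. Let $\Delta\ge p$ be the largest integer with $|r|\beta^{\Delta-p}\le a$, and set $\lambda=-r\beta^{\Delta-p}/a$. Then $a\lambda$ is an integer, and
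$$\frac1\beta<|\lambda|\le1,\qquad a<\beta^{\Delta-L+1},\qquad qv\beta^{\Delta}=a\beta^p(\beta^\Delta-\lambda).\tag{5}$$

Choose $H$ with $a<\beta^H\le\beta a$. Let $\delta_j$ be an integer nearest to $\beta^{2N}\omega_j/\lambda^{j-1}$. Then
$$|\delta_j|<\beta^{4N},\qquad|\lambda^{j-1}\delta_j-\beta^{2N}\omega_j|\le\tfrac12.$$
Consider the equation
$$\sum_{j=2}^kv\beta^{j\Delta}z_j+\sum_{j=1}^ku\beta^{p+j\Delta}\big(y_j+\beta^H\delta_jx_j\big)=u\beta^{p+\Delta+H+2N}\,T,\tag{6}$$
with integer unknowns $|z_j|<\beta^{8N+3}$ and $|y_j|<\beta^{H+N}$. Lemma 3 applies with $g_j=u\beta^{p+j\Delta+H}$ and $h=4N$, since $\Delta\ge p\ge4N+1$.

Put $z_1=z_{k+1}=0$, $T_1=\beta^{2N}T$, and $T_j=0$ for $j>1$. Define the integers
$$A_j=a(z_j-\lambda z_{j+1})+qu\big(y_j+\beta^H(\delta_jx_j-T_j)\big),\qquad j\in[k].$$
By the identity in (5), multiplying (6) by $q\beta^{-p}$ turns it into $\sum_jA_j\beta^{j\Delta}=0$. Since $qu<\beta^{3N+2}$, unknowns within range satisfy
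$$|A_j|\le2a\beta^{8N+3}+\beta^{3N+2}\cdot\beta a\,\big(\beta^N+\beta^{4N}+\beta^{3N}\big)\le4a\beta^{8N+3}\le a\beta^{L-1}<\beta^\Delta.$$
By Observation 1, equation (6) is therefore equivalent to $A_1=\cdots=A_k=0$.

In $\sum_j\lambda^{j-1}A_j$ the terms in $z_j$ cancel. Hence, whenever all the $A_j$ vanish,
$$\sum_j\lambda^{j-1}y_j+\beta^{H+2N}\Big(\sum_j\omega_jx_j-T\Big)+\beta^H\eta=0\quad\text{for some }|\eta|\le k/2.\tag{7}$$
This implication does not use the ranges of $y_j$ and $z_j$.

$(\Rightarrow)$ For a solution of (6), equation (7) gives
$$\beta^{2N}\Big|\sum_j\omega_jx_j-T\Big|\le k\beta^N+k/2<\beta^{2N}.$$
Hence $\sum_j\omega_jx_j=T$.

$(\Leftarrow)$ Suppose that $\sum_j\omega_jx_j=T$. We take $z_j=qu\,\zeta_j$ for integers $\zeta_j$, with $\zeta_1=\zeta_{k+1}=0$. For $j=k,\ldots,2$ in turn, division by $a$ with remainder gives integers $\zeta_j,y_j$ such that
$$a\zeta_j-a\lambda\zeta_{j+1}+y_j+\beta^H\delta_jx_j=0,\qquad|y_j|\le a/2.$$
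Thus $A_j=0$, and
$$|\zeta_j|\le|\zeta_{j+1}|+\tfrac12+\beta|\delta_j|\le|\zeta_{j+1}|+\beta^{4N+1}.$$
It follows that $|z_j|\le qu\,k\,\beta^{4N+1}<\beta^{8N+3}$.

Finally, let $y_1=a\lambda\zeta_2-\beta^H(\delta_1x_1-T_1)$. This is an integer, and it makes $A_1=0$. By (7),
$$|y_1|\le(k-1)a/2+k\beta^H/2<\beta^{H+N}.$$
All unknowns are within range, so we have a solution of (6). ∎
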